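# Counting Equations Certifies RP-MGDA: A Short Proof of Pareto Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiple Gradient Descent Algorithm with Refined Partitioning (RP-MGDA) splits the variables of a multi-objective problem into blocks and computes a separate direction for each block. Its main guarantee is that it terminates only at Pareto stationary points. In this paper, we prove this guarantee in a few lines. The weights chosen by the blocks define a homogeneous linear system with more unknowns than equations. The absolute value of any nonzero solution, once normalized, is the required Pareto multiplier. The argument covers every dependency structure, with no induction and no case distinction. The same lines show that the approximate stopping test of RP-MGDA certifies approximate Pareto stationarity with no loss in the tolerance.

## 1 Introduction

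Multi-objective optimization asks for parameters that balance several objectives, each of which may involve only some of the parameters. The standard first-order target is Pareto stationarity: some convex combination of the gradients should vanish. The Multiple Gradient Descent Algorithm (MGDA) pursues this target with one weight vector for all variables (Mukai, 1980; Fliege & Svaiter, 2000; Désidéri, 2012).

RP-MGDA was introduced in *Refined Partitioning Boosts MGDA*, which we call the source paper. It lets each block of variables choose its own weights. When it stops, every block has a vanishing combination of partial gradients. However, Pareto stationarity requires one combination that serves all blocks. The main theorem of the source paper, its Theorem 1, asserts that such a combination exists.

The original argument treats a chain-shaped structure by matching ratios of weights, and then reduces other structures to a chain. We need neither step. We give each objective a weight $\lambda_i$ and each block a scale $c_k$, and ask that $\boldsymbol\lambda$ agree on each block with $c_k$ times the local weights. There is one unknown per vertex of the dependency graph and one equation per edge. The graph is a forest, so a nonzero solution exists, and taking absolute values makes it nonnegative.

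Our contributions are the following:

- In §3.2, we identify two situations that the chain argument leaves untreated: vanishing weights and branching.
- In §4.3, we state the termination theorem in a stronger form that also covers approximate termination. Appendix A.1 contains the whole proof, starting from the merging rules.
- In Appendix A.2, we deduce Theorem 2 of the source paper, on Pareto optimality, as a short corollary.

## 2 Background

This section fixes notation and recalls the solution concepts.

### 2.1 Pareto Optimality and Pareto Stationarity

We minimize differentiable functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$. Let $\Delta=\{\boldsymbol\lambda\in\mathbb R^m:\boldsymbol\lambda\ge 0,\ \sum_i\lambda_i=1\}$.

**Definition 1** (Pareto Optimality). *A point $\mathbf w$ is Pareto optimal if no $\mathbf w'$ satisfies $f_i(\mathbf w')\le f_i(\mathbf w)$ for all $i$ with at least one strict inequality.*

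**Definition 2** (Pareto Stationarity). *A point $\mathbf w$ is Pareto stationary if $\sum_i\lambda_i\nabla f_i(\mathbf w)=\mathbf 0$ for some $\boldsymbol\lambda\in\Delta$.*

### 2.2 MGDA and Its Blockwise Form

At a point $\mathbf w$, MGDA steps along $-\mathbf d$, where $\mathbf d$ is the element of least Euclidean norm in $\operatorname{conv}\{\nabla f_1(\mathbf w),\dots,\nabla f_m(\mathbf w)\}$. Thus $\mathbf w$ is Pareto stationary exactly when $\mathbf d=\mathbf 0$.

Now partition the variables into blocks $\mathbf v_1,\dots,\mathbf v_l$, and write $\nabla_k$ for the gradient with respect to $\mathbf v_k$. Let $N_k$ index the objectives that depend on at least one variable of $\mathbf v_k$, so that $\nabla_k f_i=\mathbf 0$ for $i\notin N_k$. Variables on which no objective depends play no role. We discard them, so every $N_k$ is nonempty.

The direction $\mathbf d_k$ of block $k$ is the element of least norm in $\operatorname{conv}\{\nabla_k f_i(\mathbf w):i\in N_k\}$, as in equations (9), (11) and (12) of the source paper. It therefore has the form

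$$
\mathbf d_k=\sum_{i\in N_k}\alpha_{ik}\nabla_k f_i(\mathbf w),\qquad \alpha_{ik}\ge0,\qquad \sum_{i\in N_k}\alpha_{ik}=1. \tag{1}
$$

We call the $\alpha_{ik}$ the *local weights*. If they are not unique, any choice will do.

## 3 Limitations of the Chain Argument and Remediation

We first review earlier work, and then show what a complete proof has to handle.

### 3.1 Related Works

The algorithm, the termination theorem, and the idea of making global weights proportional to local ones come from the source paper. The closest later work is Hu & Yu (2025), who define refined Pareto stationarity and prove that it lies between Pareto optimality and Pareto stationarity. As we recall it, that work also describes the partition through cycles of a bipartite graph and gives a sufficient condition for optimality under strict convexity. We claim neither as new. We could not consult the text of its proofs, so our detailed comparison is with the source paper.

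Hoang et al. (2026) study blockwise stationarity for arbitrary partitions. Santa Cruz Calderón et al. (2026) show that it does not imply Pareto stationarity in general, and they add a step in all the variables to compensate.

Reconciling local weights is also a form of the common prior problem in game theory, with the local weights as posteriors. Rodrigues-Neto (2009) characterizes consistency of posteriors by equations along cycles. Hellman & Samet (2012) identify the information structures that always admit a common prior. Passing from a signed solution to its absolute value is a familiar device from Perron–Frobenius theory and finite Markov chains. Our contribution is to combine this device with a dimension count to prove the termination theorem. No result from the works above is used.

### 3.2 The Problem with Matching Ratios

**An illustrative example.** Take the chain

$$
f_1=\theta_1^2,\qquad f_2=(\theta_1-1)^2+(\theta_2-1)^2,\qquad f_3=(\theta_2+1)^2, \tag{2}
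$$

with blocks $\theta_1$ and $\theta_2$. Both block directions vanish at the origin. The first block puts weights $(1,0)$ on $(f_1,f_2)$, and the second puts weights $(\frac12,\frac12)$ on $(f_2,f_3)$. The full gradients are $(0,0)$, $(-2,-2)$ and $(0,2)$, so the only Pareto multiplier is $(1,0,0)$.

**Remark 1** (Weights can vanish). *Here $\lambda_2:\lambda_3$ is $0:0$, and propagating ratios from the second block to the first divides by zero. A proof by propagation needs a separate case for this, or a careful choice of where to start.*

**Remark 2** (Structures can branch). *The original reduction asserts that the final structure is contained in a chain. In a chain, each block belongs to two objectives. In personalized federated learning with three clients (Appendix A.2), nothing is merged and one block belongs to three objectives. The reduction therefore misses this case, although the theorem remains true.*

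The proof below needs no special treatment of either situation, because it neither divides by a local weight nor traverses the structure.

## 4 Pareto Stationarity by Counting Equations

Let $G$ be the bipartite graph whose vertices are the $m$ objectives and the $l$ blocks, with edge set $E=\{(i,k):i\in N_k\}$. We study the linear system

$$
\lambda_i=\alpha_{ik}\,c_k\qquad\text{for all }(i,k)\in E, \tag{3}
$$

in the $m+l$ real unknowns $\lambda_1,\dots,\lambda_m,c_1,\dots,c_l$.

### 4.1 Why Not Allow a Cycle?

Consider the source paper's example $\nabla f_1=(1,3)$, $\nabla f_2=(-3,-1)$, with each coordinate as a block. Both block directions vanish, with local weights $(\frac34,\frac14)$ and $(\frac14,\frac34)$, but the point is not Pareto stationary.

Here $G$ is a 4-cycle, so (3) has four equations in four unknowns. They give $c_2=3c_1$ and $c_1=3c_2$, leaving only the zero solution. The only role of the merging rules in our proof is to keep the number of equations below the number of unknowns.

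### 4.2 Procedure of Refined Partitioning

The procedure of the source paper starts with one block per variable and uses three rules.

**Rule (I).** If two objectives have at least two blocks in common, merge those blocks.

**Rule (II).** Suppose $r\ge3$, the blocks $k_1,\dots,k_r$ are distinct, the objectives $i_1,\dots,i_r$ are distinct, and each $f_{i_s}$ depends on blocks $k_s$ and $k_{s+1}$, where $k_{r+1}=k_1$. Then merge these blocks. (The source paper calls this a loop with different edge colors, the colors being the objectives.)

**Rule (III).** When neither rule applies, output the current blocks.

Each merge reduces the number of blocks, so the procedure ends. We call a partition *refined* if neither (I) nor (II) applies to it.

### 4.3 Algorithm and Analysis

RP-MGDA computes a refined partition and then repeats the updates $\mathbf v_k\leftarrow\mathbf v_k-\eta\,\mathbf d_k$ in parallel, with step size $\eta>0$. *Termination* means that $\sum_k\|\mathbf d_k\|^2=0$. The approximate stopping test is $\sum_k\|\mathbf d_k\|^2<\epsilon$.

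The following result contains Theorem 1 of the source paper. It is proved in Appendix A.1.

**Theorem 1.** *For every refined partition and every point $\mathbf w$, there exist $\boldsymbol\lambda\in\Delta$ and $c_1,\dots,c_l\in[0,1]$ such that*

$$
\sum_{i=1}^m\lambda_i\nabla f_i(\mathbf w)=(c_1\mathbf d_1,\dots,c_l\mathbf d_l). \tag{4}
$$

*In particular, every point at which RP-MGDA terminates is Pareto stationary.*

**Remark 3** (Approximate termination). *Since $\mathbf d$ has least norm among convex combinations of the gradients, (4) gives*

$$
\|\mathbf d\|^2\le\sum_{k=1}^l\|\mathbf d_k\|^2 .
$$

*The approximate stopping test therefore guarantees $\|\mathbf d\|^2<\epsilon$. The constant $1$ cannot be improved, since equality holds when $m=1$.*

The next result contains Theorem 2 of the source paper. It is proved in Appendix A.2.

**Theorem 2.** *Suppose that each $f_i$ is strictly convex, jointly in all coordinates of the blocks on which it depends. Then every point at which RP-MGDA terminates is Pareto optimal. Under the same assumption, MGDA can terminate at a point that is not Pareto optimal, including on problems where several objectives share a block.*

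## 5 Examples

We return to the two situations of §3.2. These computations are only illustrations.

### 5.1 A Chain with a Vanishing Weight

For problem (2) at the origin, system (3) has four equations in five unknowns:

$$
\lambda_1=c_1,\qquad\lambda_2=0,\qquad\lambda_2=\tfrac12c_2,\qquad\lambda_3=\tfrac12c_2 .
$$

Its normalized solution is $\boldsymbol\lambda=(1,0,0)$, $\mathbf c=(1,0)$. The undefined ratio of Remark 1 has become the ordinary value $c_2=0$.

### 5.2 A Branching Structure

Suppose that all $m$ objectives share a block labeled $0$, and that $f_i$ also has a private block labeled $i$. Then (3) consists of the $2m$ equations $\lambda_i=\alpha_{i0}c_0$ and $\lambda_i=c_i$, in $2m+1$ unknowns. Setting $c_0=1$ shows that the weights of the shared block serve as global weights.

## 6 Conclusions and Discussion

We derived the termination guarantee of RP-MGDA from two elementary facts. A nonempty finite forest has fewer edges than vertices, and a homogeneous linear system with fewer equations than unknowns has a nonzero solution. The chain lemma, the reduction to chains and the dummy variables of the original argument are no longer needed.

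The proof of (4) uses only the form (1), and not the minimality of $\mathbf d_k$. It therefore applies unchanged to any method that chooses convex weights separately on the blocks of a refined partition.

## References

*Refined Partitioning Boosts MGDA: Introducing RP-MGDA for Multi-Objective Learning.* Manuscript (the source paper).

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350:313–318, 2012.

J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.

Z. Hellman and D. Samet. How common are common priors? *Games and Economic Behavior*, 74:517–525, 2012.

L. P. Hoang, Y. Zhao, W. Lu, and W. Zhang. Multilingual fine-tuning via localized gradient conflict resolution. arXiv:2606.05613, 2026.

Z. Hu and Y. Yu. Leveraging variable sparsity to refine Pareto stationarity in multi-objective optimization. In *International Conference on Learning Representations*, 2025.

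H. Mukai. Algorithms for multicriterion optimization. *IEEE Transactions on Automatic Control*, 25:177–186, 1980.

J. A. Rodrigues-Neto. From posteriors to priors via cycles. *Journal of Economic Theory*, 144:876–883, 2009.

L. Santa Cruz Calderón, J. F. Matos Ascona, V. S. Amaral, and D. R. Souza. A block coordinate descent method for nonconvex multiobjective optimization under Hölder continuity. arXiv:2611.33441, 2026.

## A Appendix

### A.1 Proof of Theorem 1

*Proof.* A 4-cycle in the bipartite graph $G$ would trigger Rule (I), and a longer cycle would trigger Rule (II). So $G$ is a forest, and $|E|<m+l$.

The homogeneous system

$$
\lambda_i=\alpha_{ik}\,c_k,\qquad(i,k)\in E,
$$

thus has fewer equations than unknowns, and has a solution $(\boldsymbol\lambda,\mathbf c)\ne\mathbf 0$. Since $\alpha_{ik}\ge0$, we also have $|\lambda_i|=\alpha_{ik}|c_k|$, so we may take the solution to be nonnegative.

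Summing the equations over $i\in N_k$ gives $c_k=\sum_{i\in N_k}\lambda_i$. Hence $\boldsymbol\lambda\neq\mathbf 0$, as otherwise $\mathbf c$ would vanish too. Scale the solution so that $\boldsymbol\lambda\in\Delta$. Then $c_k\in[0,1]$, and for every block $k$,

$$
\sum_{i=1}^m\lambda_i\nabla_k f_i(\mathbf w)=c_k\sum_{i\in N_k}\alpha_{ik}\nabla_k f_i(\mathbf w)=c_k\mathbf d_k .
$$

This is (4). At termination every $\mathbf d_k$ is zero, so $\mathbf w$ is Pareto stationary. $\square$

### A.2 Proof of Theorem 2 and the Federated Learning Scenario

*Proof.* Let RP-MGDA terminate at $\mathbf w$, and let $\mathbf u=(\mathbf u_1,\dots,\mathbf u_l)\ne\mathbf 0$ be any displacement. Put $K=\{k:\mathbf u_k\ne\mathbf 0\}$ and $I=\bigcup_{k\in K}N_k$. Both sets are nonempty.

Freeze the blocks outside $K$ at their values in $\mathbf w$, and keep only the objectives in $I$. This creates no new instance of Rule (I) or (II), and it leaves $N_k$ and $\mathbf d_k=\mathbf 0$ unchanged for $k\in K$. Theorem 1, applied to this smaller problem, gives convex weights $(\lambda_i)_{i\in I}$ with $\sum_{i\in I}\lambda_i\nabla_k f_i(\mathbf w)=\mathbf 0$ for all $k\in K$.

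Each $f_i$ with $i\in I$ depends on a block that $\mathbf u$ moves. Strict convexity therefore gives

$$
\sum_{i\in I}\lambda_i\big(f_i(\mathbf w+\mathbf u)-f_i(\mathbf w)\big)
>\sum_{i\in I}\lambda_i\langle\nabla f_i(\mathbf w),\mathbf u\rangle
=\sum_{k\in K}\Big\langle\sum_{i\in I}\lambda_i\nabla_k f_i(\mathbf w),\,\mathbf u_k\Big\rangle=0 .
$$

Every nonzero displacement thus increases some objective, so $\mathbf w$ is Pareto optimal.

For the claim about MGDA, we use the personalized federated learning scenario of the source paper. Client $i$ has an objective $f_i(\mathbf x,\mathbf z_i)$, strictly convex in $(\mathbf x,\mathbf z_i)$, where $\mathbf x$ is shared and $\mathbf z_i$ is private. The dependency graph is a tree, so nothing is merged and the assumption of Theorem 2 holds.

Take the source paper's instance $f_i=(x-i+1)^2+z_i^2$ for $i=1,2,3$. At $(x,z_1,z_2,z_3)=(\frac32,1,0,0)$ we have $\nabla f_2+\nabla f_3=\mathbf 0$, so MGDA terminates there. Replacing $z_1$ by $0$ lowers $f_1$ and leaves $f_2$ and $f_3$ unchanged, so this point is not Pareto optimal. $\square$
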